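\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\X{\boldsymbol{X}}
\def\Y{\boldsymbol{Y}}
\def\Z{\boldsymbol{Z}}
\def\z{\boldsymbol{z}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\eps{\epsilon}

\begin{document}

\title{\bf The Weight of Evidence that Two Densities Are Equal:\\
A First-order Law for Dirichlet Process Mixture Bayes Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much evidence the two-sample Bayes factor based on Dirichlet process mixtures of normals gives to a true null hypothesis. Whatever the common distribution, the log-Bayes factor is $-(1+o(1))\cE$ up to a polylogarithmic remainder. Here $\cE$ is an explicit average of prior-to-posterior information gains, computed from the pooled sample alone. We deduce that the Bayes factor is consistent under the null for every compactly supported density. With $N$ observations the evidence is at least of order $(\log N)^{3/2}$, and this rate cannot be improved. For densities of limited smoothness the evidence grows like a power of $N$, and for the uniform density the power is $2/3$. Polynomial evidence for equality is therefore not special to cross-validation Bayes factors. For two samples of equal size from any density with a finite moment of some positive order, we prove consistency outside a set of sample sizes of logarithmic density zero.
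\end{abstract}

\section{Introduction}\label{intro}

Unlike a $P$-value, a Bayes factor can report evidence {\it for} a null hypothesis. How much it reports has been studied at length when the null model is parametric. Far less is known when both hypotheses are nonparametric, and the simplest problem of that kind is to test whether two densities are equal. \cite{MHC} treat this problem with cross-validation Bayes factors (CVBFs), whose models are kernel estimates computed from training data. They trace the null behavior of a CVBF to the fact that a pooled estimate has smaller Kullback-Leibler risk than either separate estimate. From this they argue that the log-CVBF diverges to $-\infty$ like a power of the sample size, and they contrast this with the logarithmic rate that they consider typical of traditional Bayes factors.

That comparison raises the question of what a traditional Bayes factor actually does in this problem. We answer it for the Dirichlet process mixture of normals with conjugate base measure \citep{Lo,EW}. The test, proposed by \cite{BG}, uses one draw from this prior under the null hypothesis and two independent draws under the alternative.

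To our knowledge even the consistency of this test under the null has not been established. General results based on the Kullback-Leibler property \citep{WDL,CMB} settle the alternative, but under the null they say only that the log-Bayes factor is $o(N)$. \citet[Appendix B]{BGQ} meet this obstacle for a hierarchical extension of the test and leave the null case open. The usual route to null consistency \citep{GLV,MRM} compares an upper bound for one marginal likelihood with a lower bound for the other. For Dirichlet process mixtures, bounds of the required kind have been obtained when the truth is a finite mixture \citep{HRR,Asc}. For a general density the route is unpromising, since the two models learn at the same rate and the bounds would need accurate constants. \cite{Holmes} prove null consistency for P\'olya trees truncated at a fixed level, where both models have finite dimension.

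We compare the marginal likelihoods directly, without evaluating either. Theorem \ref{law} shows that under the null the likelihood of each sample may be replaced, to first order, by a fractional power of the pooled likelihood. The theorem is a finite-sample statement and assumes nothing about the distribution of the data. It identifies the evidence for equality with the information that separates posterior from prior. The alternative has to acquire this information twice, and the null only once. Consistency and rates then follow from bounds on the information.

Several ingredients come from earlier work. Fractional marginal likelihoods are due to \cite{OH}. Identities relating Bayes factors for the agreement of data sets to information gains appear in \cite{TPJ} and \cite{HL}; the difficulty here is to show that the other terms are negligible in an infinite-dimensional model. We use the variational formula for marginal likelihoods as in \cite{Zhang}, an offset empirical process in the spirit of \cite{LRS}, and moment matching as in \cite{GV}. The offset is the gain from averaging two estimates, which is the pooling effect emphasized by \cite{MHC}.

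Section \ref{method} defines the Bayes factor and its approximation, and Section \ref{prelim} collects the tools. Section \ref{cons} contains the main theorem and the consistency results, and Section \ref{sharp} gives two cases in which the rate can be determined. Two technical proofs are in the Appendix.

\section{Methodology}\label{method}

Let $\X=(X_1,\ldots,X_m)$ and $\Y=(Y_1,\ldots,Y_n)$ be independent random samples from densities $f$ and $g$ on the line. The hypotheses are
$$
H_0:\,f\equiv g\quad{\rm vs.}\quad H_a:\,f\not\equiv g.
$$
Put $N=m+n$ and $q=m/N$, and let $\Z=(Z_1,\ldots,Z_N)$ be the pooled sample. We write $KL(\,\cdot\,,\,\cdot\,)$ for Kullback-Leibler divergence.

For $\theta=(\mu,\sigma)$, let $\phi_\theta$ be the $N(\mu,\sigma^2)$ density, and let $f_P=\int\phi_\theta\,dP(\theta)$. The prior $\Pi$ for $P$ is the Dirichlet process with mass $\alpha$ and base measure $G_0$. Under $G_0$,
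$$
\sigma^{-2}\sim{\rm gamma}(a_0,b_0),\qquad \mu\,|\,\sigma\sim N(0,\sigma^2/\lambda_0).
$$
The constants $\alpha,a_0,b_0,\lambda_0>0$ are arbitrary but fixed, and centering at 0 is only a choice of origin. We use the representation $P=\sum_jw_j\delta_{\theta_j}$ of \cite{Seth}, in which $w_j=V_j\prod_{i<j}(1-V_i)$ and all the $V_j\sim{\rm beta}(1,\alpha)$ and $\theta_j\sim G_0$ are independent. In particular, for independent $V\sim{\rm beta}(1,\alpha)$, $\theta\sim G_0$ and $P\sim\Pi$,
\begin{equation}\label{self}
V\delta_\theta+(1-V)P\sim\Pi .
\end{equation}

For a sample $\z$ and $\beta>0$ define
$$
p_\beta(\z)=\int\prod_if_P(z_i)^\beta\,d\Pi(P),\qquad p(\z)=p_1(\z).
$$
These are finite because $f_P\le\int\sigma^{-1}dP$, which has all moments. The Bayes factor and the quantity with which we compare it are
\begin{equation}\label{BF}
BF=\frac{p(\X)\,p(\Y)}{p(\Z)},\qquad
\cE=\log\frac{p(\Z)}{p_q(\Z)\,p_{1-q}(\Z)} .
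\end{equation}
Small values of $BF$ favor $H_0$, and we call $-\log BF$ the evidence for equality. A few remarks help to interpret $\cE$.

\begin{itemize}
\item $\cE$ does not depend on which observations belong to which sample.

\item Let $I(\beta)=KL(\Pi_\beta,\Pi)$, where $d\Pi_\beta\propto\prod_if_P(Z_i)^\beta d\Pi$. The derivative of $\beta^{-1}\log p_\beta(\Z)$ is $I(\beta)/\beta^2$, and hence
$$
\cE=q\int_q^1\frac{I(\beta)}{\beta^2}\,d\beta+(1-q)\int_{1-q}^1\frac{I(\beta)}{\beta^2}\,d\beta .
$$
The weights have total mass one. So $\cE$ is an average of information gains, and is nonnegative.

\item When $m=n$, the Cauchy-Schwarz inequality gives $-\log BF\le\cE$ for every division of the pooled sample. We will show that a random division attains this upper bound to first order.
\end{itemize}

\section{Preliminary issues}\label{prelim}

We assume that $q\in[q_0,1-q_0]$ for a fixed $q_0>0$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless indicated otherwise, they depend only on $q_0$ and the prior. In Sections \ref{marg} and \ref{smooth}, $N$ exceeds a suitable constant, $R\ge3$, all observations lie in $[-R,R]$, and
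$$
M=NR,\qquad L=\log M,\qquad \tau=1/M,\qquad \Delta=(\log R)^2L(\log L)^2 .
$$

\subsection{Bounds on marginal likelihoods}\label{marg}

Define the relative width of a component by $r(\theta)=\sigma/\sqrt{1+\mu^2}$, so that $r\le\sigma$. Under $G_0$ the variable $r^{-2}=\sigma^{-2}+(\mu/\sigma)^2$ has an exponential moment. From this and the explicit form of the density of $G_0$,
\begin{equation}\label{G}
\int_{r<s}(1+\sigma^{-1})\,dG_0\le Ce^{-c/s^2}\quad(s>0),\qquad
\frac{dG_0}{d\theta}\ge c\,\sigma^{-2a_0-2}e^{-C/r^2}.
\end{equation}

\begin{lemma}\label{floor}
Let $\z$ consist of at most $N$ points of $[-R,R]$.

{\rm(a)} For $0<\beta\le1$, $\int\prod_i\{\tau+f_P(z_i)\}^\beta d\Pi\le M^Cp_\beta(\z)$.

{\rm(b)} Let $h=\sum_{j=1}^Jv_j\phi_{\vartheta_j}$, where $1\le J\le M$, $v_j\ge0$ and $\sum v_j\le1$. Suppose that every $\vartheta_j$ has $\sigma\le M$ and $r\ge s$, where $s\in[1/M,1]$. Then
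$$
\log p(\z)\ge\sum_i\log\{\tau+h(z_i)\}-CJ(L+s^{-2}).
$$
\end{lemma}

\begin{proof}
(a) If $|\mu|\le R\le\sigma\le2R$, then $\phi_\theta\ge1/(C_0R)$ on $[-R,R]$ for an absolute constant $C_0$. If also $C_0/N\le V\le2C_0/N$, then
$$
V\phi_\theta+(1-V)f_P\ge(1-2C_0/N)(\tau+f_P)\quad\hbox{on }[-R,R].
$$
These conditions on $(V,\theta)$ have probability at least $M^{-C}$, and (a) follows from (\ref{self}).

(b) Consider the event that, for all $j\le J$,
$$
0\le w_j-(1-1/N)v_j\le1/(2NJ)\quad{\rm and}\quad\theta_j\in\vartheta_j+[0,M^{-4}]^2 .
$$
On this event $1-\sum_{j\le J}w_j\ge1/(2N)$, so the joint density of $w_1,\ldots,w_J$ is at least $\alpha^J(2N)^{-\alpha}$. By (\ref{G}), the event has probability at least $\exp\{-CJ(L+s^{-2})\}$. The partial derivatives of $\phi_\theta(x)$ in $\mu$ and $\sigma$ are bounded by $\sigma^{-2}/2\le M^2/2$. Hence on the event $f_P\ge(1-1/N)h-M^{-2}$, and so $\tau+f_P\ge(1-1/N)(\tau+h)$. Now apply (a).
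\end{proof}

The next lemma says that the null model can reproduce an average of two separately fitted densities at little extra cost. Define
$$
\kappa(P)=\sum_j\min(1,M^2w_j/\sigma_j).
$$

\begin{lemma}\label{average}
We have
$$
\iint\prod_{i=1}^N\{\tau+qf_P(Z_i)+(1-q)f_{\tilde P}(Z_i)\}\,e^{-\kappa(P)-\kappa(\tilde P)}\,d\Pi(P)\,d\Pi(\tilde P)\le M^Cp(\Z).
$$
\end{lemma}

\begin{proof}
Let $E_a$ denote expectation under the Dirichlet process with mass $a$ and base measure $G_0$. If $V\sim{\rm beta}(\alpha,\alpha)$ is independent of $P$ and $\tilde P$, then $\bar P=VP+(1-V)\tilde P$ is such a process with mass $2\alpha$. Also $\kappa(\bar P)\le\kappa(P)+\kappa(\tilde P)$. Restricting to $|V-q|\le1/N$, an event of probability at least $c/N$, we see that the double integral is at most
$$
CN\,E_{2\alpha}\Big[e^{-\kappa(P)}\prod_i\{\tau+f_P(Z_i)\}\Big].
$$

Expand the product as $\sum_e\prod_ia_{i,e_i}$, where $e\in\{0,1,2,\ldots\}^N$, $a_{i0}=\tau$ and $a_{ij}=w_j\phi_{\theta_j}(Z_i)$. Let $K(e)$ be the number of distinct nonzero entries of $e$. If $e$ is drawn with probability proportional to $\prod_ia_{i,e_i}$, then the value $j\geq 1$ occurs with probability at most $\min(1,\sum_ia_{ij}/\tau)$. Thus $K(e)$ has mean at most $\kappa(P)$, and Jensen's inequality gives
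$$
e^{-\kappa(P)}\prod_i\{\tau+f_P(Z_i)\}\le\sum_e2^{-K(e)}\prod_ia_{i,e_i}.
$$
By the partition formula for the Dirichlet process \citep{Lo},
$$
E_a\sum_ex^{K(e)}\prod_ia_{i,e_i}
=\sum_{S}\frac{\tau^{N-|S|}}{(a)_{|S|}}\sum_{\pi}(xa)^{|\pi|}\prod_{A\in\pi}(|A|-1)!\int\prod_{i\in A}\phi_\theta(Z_i)\,dG_0 .
$$
Here $S$ runs over subsets of $\{1,\ldots,N\}$, $\pi$ runs over partitions of $S$, and $(a)_k$ is the rising factorial. The right side is no larger at $(a,x)=(2\alpha,1/2)$ than at $(a,x)=(\alpha,1)$, where it equals $\int\prod_i\{\tau+f_P(Z_i)\}d\Pi$. Lemma \ref{floor}(a) completes the proof.
\end{proof}

We also need an exponential moment bound. For a function $y(\theta)\ge0$ and $t>0$,
\begin{equation}\label{campbell}
\int\exp\Big[t\sum_j\min\{1,y(\theta_j)w_j\}\Big]d\Pi\le C\exp\Big[\alpha e^t\int_{y>0}(2+\log_+y)\,dG_0\Big].
\end{equation}
To see this, write $P$ as a normalized gamma process, whose jumps form a Poisson process with intensity $\alpha w^{-1}e^{-w}dw\,dG_0$. The total mass is independent of $P$. When it exceeds 1, each weight is at most the corresponding jump. Then (\ref{campbell}) follows from the exponential formula for Poisson processes, because $e^{tx}-1\le e^tx$ on $[0,1]$ and $\int_0^\infty\min(1,yw)w^{-1}e^{-w}dw\le2+\log_+y$.

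\subsection{Approximation by smooth mixtures}\label{smooth}

For $k=1,2,\ldots$ put $s_k=1/(k\sqrt L)$ and $D_k=\lceil k\log R\,\log(kM)\rceil$. Define the increasing convex classes
$$
\cH_k=\Big\{\tau+\int\phi_\theta\,dQ:\ Q\hbox{ is a measure of mass at most 1 on }\{r\ge s_k\}\Big\}.
$$
We regard their members also as functions of $y\in[-1,1]$, through $x=\sinh(\omega y)$ with $\omega=\sinh^{-1}R$. The following two lemmas are proved in the Appendix.

\begin{lemma}\label{poly}
As functions of $y\in[-1,1]$, all $h\in\cH_k$ satisfy
$$
|\log h|\le C\log(kM),\qquad|(\log h)'|\le CD_k,\qquad|h-\cT h|\le\tau/(ND_k),
$$
where $\cT$ is a linear map, depending on $k$, into the polynomials of degree at most $CD_k$.
\end{lemma}

\begin{lemma}\label{offset}
Fix $Z_1,\ldots,Z_N$ and $0<\gamma\le1/2$. Let $S$ be a uniformly random subset of $\{1,\ldots,N\}$ of size $m$, and put $\xi_i=1_S(i)-q$ and $\psi(u)=\min(u^2,|u|)$. With probability at least $1-C/L^2$, the following holds for all $k$ and all $h,\tilde h\in\cH_k$, with $u_i=\log\{h(Z_i)/\tilde h(Z_i)\}$:
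$$
\Big|\sum_i\xi_iu_i\Big|\le8\gamma\sum_i\psi(u_i)+C_\gamma D_k\log D_k .
$$
\end{lemma}

It is important that the last factor is $\log D_k$. A single covering argument would give $\log N$ in its place, which is too large for Theorem \ref{null}(a) below.

Let $k(P)$ be the least $k$ for which $\int_{r<s_k}\sigma^{-1}dP\le\tau/N$, and let
$$
h_P=\tau+\int_{r\ge s_{k(P)}}\phi_\theta\,dP\ \in\ \cH_{k(P)}.
$$
By the definition of $k(P)$, Markov's inequality and (\ref{G}),
\begin{equation}\label{surrogate}
h_P\le\tau+f_P\le(1+1/N)h_P,\qquad\Pi\{k(P)\ge k\}\le M^Ce^{-ck^2L}.
\end{equation}
Define $\Xi(P)=\kappa(P)+D_{k(P)}\log D_{k(P)}$. We claim that for every $t>0$,
\begin{equation}\label{moment}
\log\int e^{t\Xi}d\Pi\le C_t\Delta .
\end{equation}
By the Cauchy-Schwarz inequality the two summands may be treated separately. For $\kappa$, (\ref{campbell}) gives the bound $C_tL$. For the other summand, $D_k\log D_k$ is at most $CkL\log R\log L$ when $k\le L^3$, and at most $Ck^{4/3}(\log k)^2L$ when $k>L^3$. In both cases $tD_k\log D_k\le ck^2L/2+C_t\Delta$, with $c$ as in (\ref{surrogate}). Summing over $k$ proves (\ref{moment}).

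\subsection{Fit of the posterior}\label{fit}

Our last tool is a Bayesian counterpart of the gradient condition for the mixture maximum likelihood estimate \citep{Lindsay}. For $0<t\le1$ let
$$
\cS_t=\Big\{P:\int_{\sigma<t}\sigma^{-1}dP\le1/m\Big\}.
$$
By (\ref{G}),
\begin{equation}\label{St}
\Pi(\cS_t^c)\le Cme^{-c/t^2}.
\end{equation}
Put $\eps=m^{-1/30}$. Call $b:\mathbb R\to[0,1]$ a {\it test function} if it has Lipschitz constant at most $1/\eps$ and vanishes outside $[-1/\eps,1/\eps]$. Let $F_m$ be the empirical distribution of $\X$.

\begin{lemma}\label{oneatom}
For all large $m$ and any data $\X$, there is a set $\cG$ with $\Pi(\cG|\X)\ge1/2$ such that
$$
\int b\,dF_m\le\int bf_P+10\eps
$$
for every $P\in\cG\cap\cS_\eps$ and every test function $b$.
\end{lemma}

\begin{proof}
With $V$ and $\theta$ as in (\ref{self}), define
$$
\Lambda(P)=E_{V,\theta}\prod_{i=1}^m\{1-V+V\phi_\theta(X_i)/f_P(X_i)\}.
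$$
By (\ref{self}) the posterior mean of $\Lambda$ is 1, so $\cG=\{\Lambda\le2\}$ has posterior probability at least $1/2$. Suppose that $P\in\cS_\eps$ violates the stated inequality for some $b$. We show that $\Lambda(P)>2$.

Let $h=\eps^2+\int_{\sigma\ge\eps}\phi_\theta\,dP$. Then $h\ge f_P$, the function $bh$ has Lipschitz constant at most $2\eps^{-2}$, and $\int bh\le\int bf_P+2\eps\le2$. For $\eps^5\le\sigma\le2\eps^5$ it follows that
$$
\int b(\mu)h(\mu)\phi_{\mu,\sigma}(x)\,d\mu\ge b(x)h(x)-4\eps^3\ge\{b(x)-4\eps\}h(x).
$$
Put $d(\theta)=m^{-1}\sum_i\phi_\theta(X_i)/h(X_i)$. Dividing by $h(x)$ and averaging over the data gives
$$
\int b(\mu)h(\mu)\{d(\mu,\sigma)-1\}\,d\mu>4\eps .
$$
So for each such $\sigma$ there is a $\mu$ with $|\mu|\le1/\eps$ and $d(\mu,\sigma)>1+2\eps$. Since $|\partial d/\partial\mu|\le\eps^{-12}$, the set of $\theta$ with $\eps^5\le\sigma\le2\eps^5$, $|\mu|\le2/\eps$ and $d(\theta)\ge1+\eps$ has area at least $\eps^{18}$. By (\ref{G}), its $G_0$-probability is at least $\exp(-C\eps^{-12})$.

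Take $\theta$ in this set and $\eps^{15}/4\le V\le\eps^{15}/2$. The numbers $x_i=\phi_\theta(X_i)/h(X_i)-1$ lie in $[-1,\eps^{-7}]$, and so
$$
\sum_i\log(1+Vx_i)\ge\sum_i(Vx_i-V^2x_i^2)\ge mV\eps/2\ge\eps^{-14}/8 .
$$
Hence $\Lambda(P)\ge c\,\eps^{15}\exp(\eps^{-14}/8-C\eps^{-12})>2$ for large $m$.
\end{proof}

\section{Bayes consistency}\label{cons}

We use the following assumptions. The first is in force throughout, and the others only where they are named.

\begin{itemize}
\item[A1.] $q_0\le m/N\le1-q_0$.
\item[A2.] For some $\zeta>1$, $\int|x|^{1/\zeta}f(x)\,dx<\infty$.
\item[A3.] For some $\zeta>1$, the characteristic function $\hat f$ satisfies $\max_{T\le t\le T^\zeta}|\hat f(t)|\ge T^{-\zeta}$ for all large $T$.
\item[A4.] $\int f\log_+f<\infty$.
\end{itemize}

Conditions A2 and A3 become weaker as $\zeta$ increases, so a common $\zeta$ may be used. Condition A3 limits the smoothness of $f$. It holds, for example, for uniform, gamma and Laplace densities.

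We consider the null case first. Given the unordered pooled sample, $\X$ is then a uniformly random subsample of size $m$. Our main result uses nothing else.

\begin{theorem}\label{law}
For each $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, $q_0$ and the prior, with the following property. Let $Z_1,\ldots,Z_N$ be any real numbers, and define $\Delta$ using $R=\max(3,|Z_1|,\ldots,|Z_N|)$. Divide these numbers uniformly at random into samples $\X$ and $\Y$ of sizes $m$ and $n$. Then, with probability at least $1-C_\delta/(\log N)^2$,
\begin{equation}\label{main}
|\log BF+\cE|\le\delta\,\cE+C_\delta\Delta,
\end{equation}
and, simultaneously for all measurable sets $U$,
\begin{equation}\label{occam}
BF\cdot\max\{\Pi(U|\X),\Pi(U|\Y)\}\le\Pi(U)^{q_0/2}\,e^{C_\delta\Delta}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $\delta\le1/2$ and that $N$ is large. We work on the event of Lemma \ref{offset}, with $\gamma$ to be chosen. Write $l_X(h)=\sum_i\log h(X_i)$, and define $l_Y$ and $l_Z$ in the same way. We make repeated use of the variational formula
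\begin{equation}\label{gibbs}
\log\int e^{H}d\Pi=\sup_\nu\Big\{\int H\,d\nu-KL(\nu,\Pi)\Big\}.
\end{equation}

Let $\nu=(\nu_1,\nu_2)$ be a pair of probability measures with $K_j=KL(\nu_j,\Pi)<\infty$, and put $K=K_1+K_2$. Let $E_\nu$ denote expectation over independent $P\sim\nu_1$ and $\tilde P\sim\nu_2$, and write $h=h_P$ and $\tilde h=h_{\tilde P}$. By (\ref{gibbs}) and (\ref{moment}), for every $t>0$,
\begin{equation}\label{Xi}
E_\nu\{\Xi(P)+\Xi(\tilde P)\}\le K/t+C_t\Delta .
\end{equation}
Since $|\log h_P|\le C\,\Xi(P)$, all the expectations below are finite. Put $\Phi=\log\int e^{l_Z(h_P)}d\Pi$ and
\begin{align*}
A(\nu)&=E_\nu\{l_X(h)+l_Y(\tilde h)\}-K-\Phi,\\
A_0(\nu)&=E_\nu\{q\,l_Z(h)+(1-q)\,l_Z(\tilde h)\}-K-\Phi .
\end{align*}
By (\ref{surrogate}) and Lemma \ref{floor}(a), replacing $f_P$ by $h_P$ changes the logarithm of each integral in (\ref{BF}) by at most $CL$. Therefore (\ref{gibbs}) gives
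\begin{equation}\label{sups}
|\sup_\nu A-\log BF|\le CL,\qquad|\sup_\nu A_0+\cE|\le CL .
\end{equation}

We now show that $|A_0|$ controls both $K$ and the distance between $h$ and $\tilde h$. By (\ref{gibbs}), $E_\nu l_Z(h)\le\Phi+K_1$ and $E_\nu l_Z(\tilde h)\le\Phi+K_2$. Hence
\begin{equation}\label{K}
A_0\le-(1-q)K_1-qK_2\le-q_0K .
\end{equation}
Next let $u_i=\log\{h(Z_i)/\tilde h(Z_i)\}$ and $\rho(u)=\log(qe^u+1-q)-qu$. The function $\rho$ is convex, with $\rho(0)=\rho'(0)=0$ and $\rho''\ge c$ on $[-1,1]$, so $\rho\ge c\psi$. The gain from averaging $h$ and $\tilde h$ is
$$
l_Z\{qh+(1-q)\tilde h\}-q\,l_Z(h)-(1-q)\,l_Z(\tilde h)=\sum_i\rho(u_i).
$$
Lemma \ref{average}, together with (\ref{gibbs}) for the product measure $\Pi\times\Pi$, gives
$$
E_\nu\,l_Z\{qh+(1-q)\tilde h\}\le\Phi+K+CL+E_\nu\{\kappa(P)+\kappa(\tilde P)\}.
$$
Consequently,
\begin{equation}\label{spread}
c\,E_\nu\sum_i\psi(u_i)\le|A_0|+CL+E_\nu\{\kappa(P)+\kappa(\tilde P)\}.
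\end{equation}

Finally, $A-A_0=E_\nu\sum_i\xi_iu_i$. Apply Lemma \ref{offset} with $k=\max\{k(P),k(\tilde P)\}$, and then (\ref{spread}), (\ref{Xi}) and (\ref{K}). This yields
$$
|A-A_0|\le C\gamma|A_0|+C_\gamma\big[L+E_\nu\{\Xi(P)+\Xi(\tilde P)\}\big]
\le\Big(C\gamma+\frac{C_\gamma}{q_0t}\Big)|A_0|+C_{\gamma,t}\Delta .
$$
Choose $\gamma$ small and then $t$ large. Since $A_0\le0$, we obtain, for all $\nu$,
\begin{equation}\label{sandwich}
(1+\delta)A_0-C_\delta\Delta\le A\le(1-\delta)A_0+C_\delta\Delta .
\end{equation}
Taking suprema and using (\ref{sups}) proves (\ref{main}).

For (\ref{occam}) we may assume that $\Pi(U)>0$. Restrict $\nu_1$ to be concentrated on $U$. The supremum of $A$ over such pairs is at least $\log\{BF\cdot\Pi(U|\X)\}-CL$. Each such pair has $K\ge-\log\Pi(U)$, so (\ref{K}) and (\ref{sandwich}) give $A\le(q_0/2)\log\Pi(U)+C_\delta\Delta$. The argument for $\Y$ is the same.
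\end{proof}

From here on, constants may also depend on the true densities. A set $\mathcal N$ of integers has {\it logarithmic density one} if $\sum_{n\in\mathcal N,\,n\le T}1/n\sim\log T$ as $T\to\infty$.

\begin{theorem}\label{null}
Suppose that $f\equiv g$.

{\rm(a)} If $f$ has compact support, then $\Pr\{\log BF\le-c(\log N)^{3/2}\}\to1$ for some $c>0$.

{\rm(b)} If $f$ satisfies A2 and A3, then $\Pr\{\log BF\le-N^c\}\to1$ for some $c>0$.

{\rm(c)} If $f$ satisfies A2 and $m=n$, then $BF\to0$ in probability as $n\to\infty$ along a set of logarithmic density one.

\noindent In cases {\rm(a)} and {\rm(b)}, $(\log BF)/\cE\to-1$ in probability.
\end{theorem}

\begin{proof}
Under compact support $\Delta=O\{\log N(\log\log N)^2\}$, and under A2, $\Delta=O_p\{(\log N)^4\}$. The final assertion therefore follows from (a), (b) and (\ref{main}). For (a) and (b) we find a set $U$ of small prior probability that contains the set $\cG$ of Lemma \ref{oneatom}, and apply (\ref{occam}).

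\medskip
{\it Part} (a). Let the support lie in $[-B,B]$, and put $t=6(B+1)/\sqrt{\log m}$. For large $m$, every normal density with $\sigma\ge t$ has mass at least $\sqrt\eps$ outside $[-B-1,B+1]$. Let $P\in\cG\cap\cS_\eps$. By Lemma \ref{oneatom}, $f_P$ has mass at most $10\eps$ outside that interval. Hence $P(\sigma\ge t)\le10\sqrt\eps$.

Put $J=c_1\sqrt{\log m}$, with $c_1$ so small that every set of Lebesgue measure at most $4Jt=24c_1(B+1)$ has $f$-probability at most $1/10$. The empirical distribution function converges uniformly at rate $m^{-1/2}$. So, with probability tending to 1, every union of at most $J$ intervals of length $4t$ has $F_m$-probability at most $1/5$. We work on this event.

Let $\kappa_0(P)=\sum_{j:\sigma_j<t}\min(1,mw_j)$, and suppose that $\kappa_0(P)\le J$. Then at most $J$ atoms have $\sigma_j<t$ and $w_j\ge1/m$, and their total weight is at least $1-10\sqrt\eps-J/m\ge3/4$. The corresponding intervals $\mu_j\pm t$ therefore carry $f_P$-probability at least $1/2$. Take a test function that vanishes on these intervals and equals 1 on the part of $[-B,B]$ outside the intervals $\mu_j\pm2t$. Lemma \ref{oneatom} gives $4/5\le1/2+10\eps$, which is false for large $m$.

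Thus $\cG\subset U=\cS_\eps^c\cup\{\kappa_0>J\}$. By (\ref{G}), $G_0(\sigma<t)\le Cm^{-2c_2}$ for some $c_2>0$. Then (\ref{campbell}) shows that $\int\exp(c_2\kappa_0\log m)\,d\Pi$ is bounded. Markov's inequality and (\ref{St}) give
$$
\Pi(U)\le C\exp\{-c_1c_2(\log m)^{3/2}\},
$$
and (a) follows from (\ref{occam}).

\medskip
{\it Part} (b). Put $T=\eps^{-1/(2\zeta^2)}$. By A3 there is a $t\in[T,\eps^{-1/2}]$ with $|\hat f(t)|\ge\eps^{1/(2\zeta)}$. Choose $v$ so that $\int\cos(tx+v)f(x)\,dx=|\hat f(t)|$. Let $b$ be $\{1+\cos(tx+v)\}/2$ multiplied by a piecewise linear cutoff that equals 1 for $|x|\le1/(2\eps)$ and 0 for $|x|\ge1/\eps$. This is a test function, and by A2,
$$
\int b\,dF_m\ge\{1+|\hat f(t)|\}/2-O_p(\eps^{1/\zeta}).
$$
Let $s=T^{-1/2}$, so that $\cS_s\subset\cS_\eps$. For $P\in\cS_s$,
$$
\int bf_P\le\{1+|\hat f_P(t)|\}/2\le(1+e^{-T/2}+1/m)/2 .
$$
By Lemma \ref{oneatom}, $\cG\subset\cS_s^c$ with probability tending to 1. Since $\Pi(\cS_s^c)\le Cme^{-cT}$ and $T$ is a positive power of $m$, (b) follows.

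\medskip
{\it Part} (c). It is enough to show that for each $\eta>0$,
\begin{equation}\label{block}
\sum_{\sqrt T\le n\le T}n^{-1}\Pr(BF>\eta)=o(\log T).
\end{equation}
Indeed, applying this at $T,T^{1/2},T^{1/4},\ldots$ shows that the logarithmic averages of $E\min(BF,1)$ tend to 0. A nonnegative sequence with that property tends to 0 along a set of logarithmic density one.

Fix a large integer $T$. We use the notation of Sections \ref{marg} and \ref{smooth} with $2T$ in place of $N$ and with $R=T^{2\zeta}$, so that $L$ is of order $\log T$. By A2, at a cost of $O(1/T)$ in probability, we may sample from the law $F_R$ obtained by conditioning $f$ on $[-R,R]$. All statements below are uniform in $\sqrt T\le n\le T$.

We first construct a reference function. Let $k=\lceil L^2\rceil$ and $\cS=\{k(P)\le k\}$. Let $\cH$ consist of the members of $\cH_k$ whose mixing measure is carried by the compact set $\{r\ge s_k,\ \sigma\le M\}$. For $P\in\cS$, the atoms outside this set contribute at most $\tau$ to $f_P$. So $f_P$ lies below a member of $\cH$. Let $h^*$ maximize $\int\log h\,dF_R$ over the compact convex set $\cH$. Differentiating along segments gives $\int(h/h^*)\,dF_R\le1$ for $h\in\cH$, and hence
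\begin{equation}\label{super}
\int(f_P/h^*)\,dF_R\le1\qquad(P\in\cS).
\end{equation}
By Carath\'eodory's theorem, some $h\in\cH$ with at most $CD_k$ atoms has $\cT h=\cT h^*$. By Lemma \ref{poly}, $h\ge\{1-1/(2T)\}h^*$ on $[-R,R]$. Lemma \ref{floor}(b) now gives, for every sample of size at most $2T$,
\begin{equation}\label{star}
\log p(\z)\ge\sum_i\log h^*(z_i)-L^C .
\end{equation}

Next fix $A\ge5$. Enumerate as $b_1,b_2,\ldots$ the continuous trapezoidal functions of height 1 with rational vertices. As $J\to\infty$, the sets
$$
\Big\{P:\int b_jf_P\ge\int b_jf-1/J\ \hbox{ for all }j\le J\Big\}
$$
decrease to $\{f_P=f\}$. This set has prior probability 0, because given the other stick-breaking variables it determines $\theta_1$. Let $U$ be one of the displayed sets with $\Pi(U)\le e^{-2A}$, and define
$$
W(\z)=-\log\int_{U\cap\cS}\prod_i\frac{f_P(z_i)}{h^*(z_i)}\,d\Pi .
$$
Let $W_j$ be the value of $W$ on the first $j$ terms of a sequence of independent draws from $F_R$. By (\ref{super}), $e^{-W_j}$ is a nonnegative supermartingale with initial value at most $e^{-2A}$. In particular $\Pr(W_n<A)\le e^{-A}$.

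By (\ref{surrogate}), $\Pi(\cS^c)\le e^{-cL^5}$, whereas the remainder in Theorem \ref{law} is $O(L^4)$. So by (\ref{occam}), with probability $1-o(1)$, either $BF\le\eta$ or both posteriors give $\cS^c$ probability at most $1/4$. Also $\cS\subset\cS_\eps$, and by Lemma \ref{oneatom} and the law of large numbers, $\cG\cap\cS_\eps\subset U$ with probability $1-o(1)$. The same is true for $\Y$. We may therefore assume that both posteriors give $U\cap\cS$ probability at least $1/4$. In that case (\ref{star}) gives $W(\X),W(\Y)\le L^C$, after enlarging $C$, and
$$
BF\le16\exp\{W(\Z)-W(\X)-W(\Y)\}.
$$
The right side is at most $16e^{-A/2}$ if $W(\X),W(\Y)\ge A$ and $W(\Z)\le\frac32W(\X)$. Hence, when $16e^{-A/2}\le\eta$,
$$
\Pr(BF>\eta)\le o(1)+2e^{-A}+\Pr(B_n),\qquad
B_n=\{A\le W_n\le L^C,\ W_{2n}>\tfrac32W_n\}.
$$

It remains to show that $B_n$ is rare on average. Since $(6/5)^2<3/2$, on $B_n$ the sequence $W$ makes an upcrossing, between times $n$ and $2n$, of one of the intervals $[A(6/5)^j,A(6/5)^{j+1}]$ with $0\le j\le C\log L$. By the inequality of \cite{Dubins}, a nonnegative supermartingale upcrosses $[x,y]$ at least $i$ times with probability at most $(x/y)^i$. Upcrossings and downcrossings alternate, and each of our intervals has length at least 1. So the expected total number of these upcrossings by $W$ is at most $C\log L$.

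On each path, cover the $n$ for which $B_n$ occurs by disjoint intervals $[n_i,2n_i)$, always taking for $n_i$ the least such $n$ not yet covered. Each interval contributes at most 1 to $\sum1/n$ and accounts for a separate upcrossing. Thus
$$
\sum_nn^{-1}\Pr(B_n)\le C\log L=o(\log T).
$$
Letting $T\to\infty$ and then $A\to\infty$ proves (\ref{block}).
\end{proof}

The alternative is much easier. The next result is of the same type as those in \cite{WDL} and \cite{CMB}. We include a proof in order to cover rough and heavy-tailed densities.

\begin{theorem}\label{alt}
Suppose that $f$ and $g$ both satisfy A2 and A4, and that $m/N\to q_*$. Put $\bar f=q_*f+(1-q_*)g$. Then, in probability,
$$
N^{-1}\log BF\to q_*KL(f,\bar f)+(1-q_*)KL(g,\bar f).
$$
The limit is positive when $f\not\equiv g$.
\end{theorem}

\begin{proof}
By A2 and A4, $\int\bar f|\log\bar f|<\infty$. We show that $N^{-1}\log p(\Z)\to\int\bar f\log\bar f$. The same argument applies to $\X$ and $\Y$ separately, and the theorem follows by subtraction.

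Let $\bar f_N=qf+(1-q)g$. A random sample of size $N$ from $\bar f_N$ contains exactly $m$ draws from $f$ with probability at least $1/(N+1)$. Since $p$ is a symmetric density, it follows that $E\{p(\Z)/\prod_i\bar f_N(Z_i)\}\le N+1$. As $\bar f_N\le\{1+o(1)\}\bar f$, Markov's inequality and the law of large numbers give the upper bound.

For the lower bound take $R=N^{2\zeta}$, a finite normal mixture $h_0$, and $0<\eta<1$. Let
$$
h=(1-\eta)h_0+\eta\sum_{j=1}^{\lceil\log_2R\rceil}2^{-j}\phi_{0,2^j}.
$$
On $[-R,R]$, which contains the data with probability tending to 1, the last sum is at least $c/(1+x^2)$. By Lemma \ref{floor}(b),
$$
N^{-1}\log p(\Z)\ge\int\bar f(x)\log\{(1-\eta)h_0(x)+c\eta/(1+x^2)\}\,dx-o_p(1).
$$
Finite normal mixtures are dense in $L_1$ among densities, so we may let $h_0\to\bar f$ almost everywhere. Apply Fatou's lemma, which A2 permits, and then let $\eta\to0$.
\end{proof}

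Several remarks follow from these results.

\begin{itemize}
\item[R1.] Theorem \ref{null}(a) requires no smoothness, boundedness or finite entropy. Together with Theorem \ref{alt}, it gives consistency under both hypotheses for all compactly supported densities with finite entropy.

\item[R2.] Polynomial evidence occurs within the class of densities studied by \cite{MHC}. For example, mix a Cauchy density with the density of a sum of four independent uniform variables. The result meets their conditions and also A2 and A3.

\item[R3.] If $f$ is a finite normal mixture, then Lemma \ref{floor}(b) and Markov's inequality give $-\log BF\le O_p(\log N)$. The logarithmic rate is thus a valid upper bound when the truth is essentially parametric.

\item[R4.] Theorem \ref{law} describes the permutation distribution of $BF$ whichever hypothesis is true. For large $N$, a permutation test of fixed level based on $\log BF$ therefore has its critical value within $\delta\cE+C_\delta\Delta$ of $-\cE$. \cite{MHC} object that frequentist calibration can reject equality even though the Bayes factor favors it. In the settings of Theorem \ref{null}(a) and (b), the rejection threshold corresponds to odds of $\exp[\{1+o_p(1)\}\cE]$ {\it in favor} of equality.
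\end{itemize}

\section{Sharpness of the rates}\label{sharp}

\begin{theorem}\label{rates}
Suppose that $f\equiv g$.

{\rm(a)} For every sequence $\lambda_N\to\infty$ there is a density $f$ on $[0,1]$ such that
$$
\Pr\{\log BF\ge-\lambda_N(\log N)^{3/2}\}\to1
$$
along a subsequence of values of $N$.

{\rm(b)} If $f$ is uniform on $[0,1]$, then $-\log BF=N^{2/3+o_p(1)}$.
\end{theorem}

\begin{proof}
{\it Part} (a). Let $f_0$ be a density on $[0,1]$ and let $\eta>0$. Condition $f_0$ on $[d,1-d]$ for a small $d>0$. Use the result as the distribution of means in a normal mixture with $\sigma=d/(2\sqrt{\log N})$, and round the means to a grid in $[d,1-d]$ of mesh $\eta\sigma/3$. For large $N$ this gives a mixture $h$ with $O(\sqrt{\log N})$ components, with $\|h-f_0\|_1\le\eta$, and with mass at most $N^{-2}$ outside $[0,1]$.

Suppose that the data are drawn from $h$. With probability at least $1-2/N$, they lie in $[0,1]$ and satisfy $p(\Z)\le N\prod_ih(Z_i)$. Lemma \ref{floor}(b), applied to $\X$ and to $\Y$, then gives $\log BF\ge-C(\log N)^{3/2}$, where $C$ depends on $f_0$ and $\eta$. For large $N$ we have $C\le\lambda_N$.

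Now iterate, starting from any $f_0$ and $N_0=2$. Given $f_{j-1}$ and $N_{j-1}$, apply the construction with $\eta=N_{j-1}^{-2}$ and a sufficiently large $N_j\ge2N_{j-1}$. Call the mixture $h_j$, and let $f_j$ be $h_j$ conditioned on $[0,1]$. The $f_j$ converge in $L_1$ to a density $f$ with $\|f-h_j\|_1\le CN_j^{-2}$, for an absolute constant $C$. The laws of samples of size $N_j$ from $f$ and from $h_j$ are therefore within $C/N_j$ in total variation, which proves (a).

\medskip
{\it Part} (b). Here $R=3$ and $L=\log(3N)$. We first approximate $f$ by a mixture with few components, which become narrower near the endpoints. Let $\sigma_j=2^{-j}/(4L)$ for $0\le j\le J$, where $J$ is the first index with $\sigma_J\le N^{-1/3}$. Put $d_j=L\sigma_j$, and let $1_j$ be the indicator of $[d_j,1-d_j]$. By telescoping,
$$
1_J*\phi_{0,\sigma_J}=\sum_{j=0}^Je_j*\phi_{0,\sigma_j},\qquad
e_0=1_0,\quad e_j=1_j-1_{j-1}*\phi_{0,\sqrt3\sigma_j}.
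$$
The function $e_j$ is nonnegative on $E_j=[d_j,1-d_j]\setminus(3d_j,1-3d_j)$. Off $E_j$ it is $O(e^{-L^2/6})$, both uniformly and in $L_1$. Replacing each $e_j$ by $e_j1_{E_j}$ therefore gives a positive mixture of total mass at most $1-2d_J+O(Le^{-L^2/6})\le1$.

Cut each $E_j$ into $O(L)$ intervals of length at most $\sigma_j$. On each interval use Carath\'eodory's theorem to replace the mixing measure by one with $O(L)$ atoms and the same moments of orders $0,\ldots,\lceil L\rceil$. The $i$th derivative of $\phi_{0,1}$ is bounded by $\sqrt{i!}$. So by Taylor's theorem the resulting error is smaller than every power of $1/N$.

We obtain a mixture $h$ with $O(L^3)$ components, all with $r\ge cN^{-1/3}$, such that $h\ge1-1/N$ on $[2d_J,1-2d_J]$. Only $O_p(LN^{2/3})$ observations fall outside this interval. Lemma \ref{floor}(b) gives
\begin{equation}\label{unif}
\log p(\X)\ge-O_p(L^3N^{2/3}),
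\end{equation}
and likewise for $\Y$. Since $Ep(\Z)\le1$, it follows that $-\log BF\le O_p(L^3N^{2/3})$.

For the reverse bound let $t=N^{-1/3+\eta}$, where $0<\eta<1/3$. Let $\mathcal A$ be the set of samples in $[0,1]^m$ that have at least $mt/2$ points in $[0,t]$. Then $\Pr(\X\in\mathcal A)\to1$. If $\sigma\ge t$, then, according as $|x-\mu|\le2\sigma\sqrt L$ or not, either $\phi_\theta(x)\le e^{3\sqrt L}\phi_\theta(x-t)$ or $\phi_\theta(x)\le1/m$. Hence for $P\in\cS_t$,
$$
f_P(x)\le e^{3\sqrt L}f_P(x-t)+2/m .
$$
So either $\int_0^tf_P\le t/4$ or $\int_{-t}^0f_P\ge te^{-3\sqrt L}/8$. In both cases, using Chernoff's bound in the first, a sample of size $m$ from $f_P$ belongs to $\mathcal A$ with probability at most $\exp(-N^{2/3+\eta/2})$ for large $N$. By Fubini's theorem,
$$
E\Big\{1_{\mathcal A}(\X)\int_{\cS_t}\prod_if_P(X_i)\,d\Pi\Big\}\le\exp(-N^{2/3+\eta/2}).
$$
Together with (\ref{unif}), this shows that $\Pi(\cS_t|\X)\to0$ in probability. Now (\ref{occam}) and (\ref{St}) give $-\log BF\ge cN^{2/3-2\eta}$ with probability tending to 1. Since $\eta$ is arbitrary, (b) is proved.
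\end{proof}

\section{Discussion}

The pooling effect that \cite{MHC} found in cross-validation Bayes factors also drives the Dirichlet process mixture Bayes factor. In the latter, the gain from pooling is the information $\cE$, with leading constant one. The rate of evidence for equality thus reflects how costly the common density is for the prior to learn. In Theorem \ref{rates}(b) the evidence is large because narrow components are expensive under an inverse gamma prior. A fast rate under the null should therefore not, by itself, be taken as a mark of a good test.

Some questions remain. Theorem \ref{law} gives a first-order equivalent only when $\cE$ exceeds the remainder $\Delta$. For very smooth densities with unbounded support, such as the normal and the Cauchy, we have proved null consistency only along a set of sample sizes of logarithmic density one. We have also kept the hyperparameters fixed and the data univariate. Hierarchical priors under which the two densities share components, such as that of \cite{BGQ}, are not covered.

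\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{poly}]
Put $L_k=\log(kM)$, and note that $1\le\omega\le2\log R$. The first bound holds because $\tau\le h\le1+k\sqrt L$.

For the second, write $t=\omega y$ and $z=(\sinh t-\mu)/\sigma$. Since $\cosh t\le\sqrt{1+\mu^2}+\sigma|z|$, a component with $r\ge s_k$ satisfies
$$
\Big|\frac{d}{dt}\phi_\theta(\sinh t)\Big|\le(|z|/s_k+z^2)\,\phi_\theta(\sinh t).
$$
If $z^2\le8L_k$, the factor in parentheses is at most $CkL_k$. Otherwise the whole right side is at most $Cs_k^{-2}e^{-z^2/4}\le CL_k\tau$. Integrating over $\theta$ gives $|dh/dy|\le C\omega kL_kh$.

For the third, let $t$ be complex with $|{\rm Im}\,t|\le\eta=1/(2k)$, and write $\sinh t=x_1+ix_2$. Then
$$
x_2^2\le(1+x_1^2)\tan^2\eta\le\{1+2\mu^2+2(x_1-\mu)^2\}\tan^2\eta .
$$
Since $\tan^2\eta\le1/(3k^2)$,
$$
|\phi_\theta(\sinh t)|\le\frac1\sigma\exp\Big\{\frac{x_2^2-(x_1-\mu)^2}{2\sigma^2}\Big\}
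\le\frac1{s_k}\exp\Big(\frac{\tan^2\eta}{s_k^2}\Big)\le k\sqrt L\,M^{1/3}.
$$
So $h$ is analytic and bounded by $(kM)^2$ in the Bernstein ellipse with parameter $\varrho=1+\eta/\omega$. Its Chebyshev series, truncated at degree $d$, therefore has error at most $2(kM)^2\varrho^{-d}/(\varrho-1)$ on $[-1,1]$ \citep[Theorem 8.2]{Tref}. Let $\cT$ be this truncation, with $d$ a large constant multiple of $D_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{offset}]
The indicators of a simple random sample are negatively associated \citep{JP}. With Hoeffding's lemma this gives $Ee^{\langle a,\xi\rangle}\le e^{\|a\|^2/8}$ when all the $a_i$ have the same sign, where $\|\cdot\|$ is the Euclidean norm. By the Cauchy-Schwarz inequality, $Ee^{\langle a,\xi\rangle}\le e^{\|a\|^2/4}$ for every $a$. Hence
\begin{equation}\label{subg}
\Pr(|\langle a,\xi\rangle|>t\|a\|)\le2e^{-t^2}.
\end{equation}

Fix $k$ and write $D=D_k$. We prove the inequality for this $k$ with failure probability at most $C/D^2$. Since $D_k\ge kL$, summing over $k$ then proves the lemma. All functions are regarded as functions of $y$, and are identified with their vectors of values at the data when they appear in norms or inner products.

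By Lemma \ref{poly} and a volume argument in the space of polynomials, $\cH_k$ contains a $(\tau/N)$-net for the uniform norm with at most $\exp\{CD\log(kM)\}\le e^{CD^2}$ elements. Moving $h$ and $\tilde h$ to net points changes each $u_i$ by at most $2/N$, and changes both sides of the desired inequality by $O(1)$. So we may assume that $h$ and $\tilde h$ belong to the net. Let $H=(h+\tilde h)/2\in\cH_k$, and decompose $u=\log(h/\tilde h)$ as
$$
u=v+\chi(u),\qquad v=2\tanh(u/2)=(h-\tilde h)/H .
$$

{\it The bounded part.} For each $H\in\cH_k$, record whether $\cT H(y)\ge e^{j/D}$, for all $y$ in a grid of mesh $D^{-2}$ and all integers $|j|\le CD^2$. These are $O(D^4)$ affine inequalities in the $O(D)$ coefficients of $\cT H$, so at most $e^{CD\log D}$ records occur. Choose one representative $H_0$ for each record. By Lemma \ref{poly}, every $H$ satisfies $|H/H_0-1|\le C/D$ on $[-1,1]$, where $H_0$ is its representative.

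For each $H_0$, the ratios of polynomials of degree at most $CD$ to $H_0$ form a linear space of dimension $O(D)$. Apply (\ref{subg}) to a $(1/2)$-net of the unit sphere of each of these spaces. With probability at least $1-e^{-D}$,
$$
|\langle w,\xi\rangle|\le C\sqrt{D\log D}\,\|w\|
$$
for all $w$ in all the spaces. For a given pair $h,\tilde h$ take $w=(\cT h-\cT\tilde h)/H_0$. Then $|w_i-v_i|\le C|v_i|/D+2/(ND)$, and so $\|v-w\|\le C(\|v\|+1)/D$. There are at most $e^{CD^2}$ pairs. By (\ref{subg}), with probability at least $1-e^{-D}$, all of them satisfy $|\langle v-w,\xi\rangle|\le CD\|v-w\|$. Since $v^2\le2\psi(u)$, we conclude that
\begin{equation}\label{bounded}
|\langle v,\xi\rangle|\le C\sqrt{D\log D}\,(\|v\|+1)\le\gamma\sum_i\psi(u_i)+C_\gamma D\log D .
\end{equation}

{\it The unbounded part.} The function $\chi(u)=u-2\tanh(u/2)$ has Lipschitz constant 1 and satisfies $|\chi(u)|\le\min(|u|^3/12,|u|)$. Divide $[-1,1]$ into $J=\lceil CD/\gamma^3\rceil\ge D$ equal cells, so that by Lemma \ref{poly} every $u$ varies by at most $\gamma^3$ on each cell. On the cell with left endpoint $y$, define $\bar\chi$ to be $\chi(u(y))$ if $|u(y)|>\gamma$, and 0 otherwise. On cells of the first kind $|u|\ge\gamma/2$, and on cells of the second kind $|u|\le2\gamma$. It follows that
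$$
|\chi(u)-\bar\chi|\le4\gamma\psi(u),\qquad|\bar\chi|\le3\psi(u).
$$
The jumps of $\bar\chi$ between cells are at most 1, and $|\bar\chi|\le CD$. So $\bar\chi$, extended by zero, has total variation at most $CJ$.

Call a union of consecutive cells a run. By (\ref{subg}), with probability at least $1-2J^{-2}$, every run $I$ satisfies
$$
\Big|\sum_{i\in I}\xi_i\Big|\le2\sqrt{n_I\log J}\le\gamma n_I+\gamma^{-1}\log J,
$$
where the sum is over the $n_I$ observations in $I$. For $t>0$, the sets $\{\bar\chi>t\}$ and $\{\bar\chi<-t\}$ are disjoint unions of maximal runs. The number of these runs, integrated over $t$, is at most the total variation of $\bar\chi$. Integrating the last display over the levels $t$ gives
$$
|\langle\bar\chi,\xi\rangle|\le\gamma\sum_i|\bar\chi_i|+C\gamma^{-1}J\log J .
$$
Since $|\xi_i|\le1$, we obtain $|\langle\chi(u),\xi\rangle|\le7\gamma\sum_i\psi(u_i)+C_\gamma D\log D$. Adding (\ref{bounded}) completes the proof.
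\end{proof}

\end{document}
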